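# Instance-wise Tight Sample-Memory-Pass Trade-offs for Exploration in Streaming Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, instance by instance, how many passes are needed to find the best of $n$ arms in a stream. Let $\Delta$ be the optimality gap, and let $G_k$ be the gap-entropy complexity of the arms outside the best $k$. Put $L=n$ if $\Delta$ is unknown and $L=n+\Delta^{-2}$ if it is known. In a random-order stream, staying within a factor $C$ of the instance-optimal sample bound with a memory of about $k$ arms takes
$$\Theta\Big(1+\frac{\log(1+G_k/L)}{\log C}\Big)$$
passes. This holds up to constant factors in the memory, for all $k=\Omega(\log\log(1/\Delta))$ and all $C$ above an absolute constant. Adversarial order costs at most $O(\log\log n)$ additional passes.

One special case is an $\Omega(\log(1/\Delta))$ lower bound, which removes the $\log\log(1/\Delta)$ loss in the bound of Assadi and Wang [COLT'24]. We also show that a memory of a single arm suffices to attain the gap-entropy sample bound up to a constant factor.

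## 1 Introduction

In pure exploration for multi-armed bandits (MABs), a learner pulls $n$ arms with unknown means and must name the best one with probability at least $1-\delta$. Let $\Delta_{[i]}$ be the gap between the best and the $i$-th best mean, and write $\Delta=\Delta_{[2]}$ and $H=\sum_{i\ge2}\Delta_{[i]}^{-2}$.

With unrestricted access to the arms, the sample complexity is now understood. Following [MT04, KKS13, CLQ17], two papers [AKL26, YZZ26] proved the gap-entropy conjecture of Chen and Li [CL16]. A Gaussian instance has complexity $\Theta(H(\log(1/\delta)+\mathrm{Ent}))$, where $\mathrm{Ent}$ is the entropy of the division of $H$ among dyadic gap scales. A single algorithm attains this on all instances up to an additive $O(\Delta^{-2}\log\log(1/\Delta))$, a term that is unavoidable already for two arms [F64].

In the streaming model of Assadi and Wang [AW20], the arms arrive one at a time and only a few can be stored. One pass does not suffice for instance-sensitive sample bounds [AW22], and two multi-pass settings have been studied.

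- **Unknown gap.** Jin, Huang, Tang and Xiao [JHTX21] use $O(\log(1/\Delta))$ passes and $O(\sum_i\Delta_{[i]}^{-2}\log\log(1/\Delta_{[i]}))$ pulls. Assadi and Wang [AW24] prove a lower bound of $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes.
- **Known gap.** Karpov and Wang [KW25] use $O(\log n)$ passes and $O(H\log n)$ pulls. They prove a lower bound of $\Omega(\log n/\log\log n)$ passes.

These results measure samples on each instance, but their pass lower bounds concern specially built distributions. They do not say how many passes a given instance needs, or what extra memory buys on it. The two sample bounds can also exceed the optimum by unbounded factors. This leads to the following question.

> *Given an instance and a memory size, how many passes are needed to find the best arm with instance-optimal sample complexity?*

### 1.1 Our Contributions

Let $G=H(1+\mathrm{Ent})$, and let $G_k$ be the same quantity computed from $\Delta_{[k+1]},\dots,\Delta_{[n]}$ only. Put $\ell=\ln\ln(e^e/\Delta)$. We treat both settings together, with a sample benchmark $T$ and a baseline $L$:
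$$(T,L)=\begin{cases}(G+\ell\Delta^{-2},\ n)&\text{if }\Delta\text{ is unknown},\\ (G,\ n+\Delta^{-2})&\text{if }\Delta\text{ is known}.\end{cases}$$
An algorithm is *$C$-competitive* on an instance if, with probability at least $0.99$, it outputs the best arm within $CT$ pulls. The answer to the question is
$$P(k,C)=1+\frac{\log(1+G_k/L)}{\log C}.$$
In the next two results, $K$ is an absolute constant and $k\ge K\ell$.

> **Result 1 (Lower bound, informal of Theorem 1).** A $C$-competitive algorithm with a memory of $k/K$ arms needs $\Omega(P(k,C))$ passes on *every* Gaussian or Bernoulli instance with means in $[1/4,1/2]$, even in random order.

> **Result 2 (Upper bound, informal of Theorem 2).** For $C\ge K$, there is a $C$-competitive algorithm with a memory of $Kk$ arms that makes $O(P(k,C))$ passes in random order. In adversarial order, $O(P(k,C)+\log\log n)$ passes suffice.

> **Result 3 (Single-arm memory, informal of Theorem 3).** For every $\delta\le 0.1$, an algorithm that holds only the arriving arm finds the best arm with $O(T+H\log(1/\delta))$ expected pulls. It makes $O(\log(2+G/L)+\log\log n)$ expected passes in adversarial order.

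Table 1 compares the worst-case consequences with earlier work.

| $\Delta$ given | Pulls | Memory | Passes | Reference |
|---|---|---|---|---|
| No | $O(\sum_i\Delta_{[i]}^{-2}\log\log\frac1{\Delta_{[i]}})$ | one arm | $O(\log\frac1\Delta)$ | [JHTX21] |
| No | $O(G+\ell\Delta^{-2})$ | one arm | $O(\log\frac1\Delta+\log\log n)$ | Theorem 3 |
| No | $O(n/\Delta^2)$ | $o(n/\log^3\frac1\Delta)$ | $\Omega(\log\frac1\Delta/\log\log\frac1\Delta)$ | [AW24] |
| No | $O(n/\Delta^2)$ | $n/(3K)$ | $\Omega(\log\frac1\Delta)$ | Corollary 4.2 |
| Yes | $O(H\log n)$ | one arm | $O(\log n)$ | [KW25] |
| Yes | $O(G)$ | one arm | $O(\log n)$ | Theorem 3 |

*Table 1: Worst-case pass bounds at constant confidence.*

Individual instances behave quite differently from the worst case. Take evenly spaced means, $\Delta_{[i]}=(i-1)/(4n)$, with constant $C$ and random order. Here $G_k=\Theta(n^2/k)$ for $k\le n/2$. With an unknown gap, the pass complexity is $\Theta(\log(n/k))$, so it falls gradually as the memory grows. With a known gap, $O(1)$ passes suffice. Both earlier upper bounds are $O(\log n)$ on this instance.

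We do not decide whether the additive $\log\log n$ is needed in adversarial order. The matching bounds are for constant confidence and $k\ge K\ell$.

The closest instance-sensitive result concerns batched sampling with all arms available. Jin, Zhang and Zhou [JZZ25] use $\tilde O(H)$ pulls and $O(\log(H/n)+\alpha)$ batches, where their parameter $\alpha$ can be of order $\log(1/\Delta)$. Lower bounds on rounds and batches appear in [TZZ19, TD25]. They do not apply to passes, since sampling within a pass is adaptive.

### 1.2 Our Techniques

**Lower Bound.** As in [TZZ19, AW24], an algorithm cannot afford fine measurements until it has ruled out easier instances. We apply this principle around an arbitrary fixed instance. Each accuracy $2^{-R}$ gives a deadline, measured in pulls, by which the algorithm must have done a certain amount of work. In random order this work is spread over the whole stream. Between two well-separated deadlines, the algorithm must therefore read a constant fraction of a pass.

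To lose only constants, the required work must include the entropy term. For this we adapt the exchange of two means from [AKL26, YZZ26] to runs stopped at a deadline. To handle a known gap we raise a pair of arms with a fixed difference, as in [KW25].

**Upper Bound.** We guess the complexity geometrically and give each scale an error allowance proportional to its work, following [CLQ17, AKL26, YZZ26]. Three further ideas lead to few passes.

1. A one-pass *sieve* assigns the allowances online, from the number of arms that have reached each scale so far.
2. A threshold for the sieve is found in $O(\log\log n)$ steps on growing subsamples, in the spirit of sampling-based selection [FR75]. In random order these steps fit into one pass.
3. The early steps are cheap enough to run before we know that their guess is needed. The $\log\log n$ term is therefore additive.

To sum the errors over all guesses, we group them by the number of nearly tied arms, an idea also used in [AKL26, YZZ26].

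## 2 Preliminary

### 2.1 Notation

There are $n\ge2$ arms with independent $1$-sub-Gaussian rewards, means $\mu_i\in[0,1]$, and a unique best arm $\star$. Let $\Delta_i=\mu_\star-\mu_i$. Define $r(i)$ by $2^{-r(i)-1}<\Delta_i\le2^{-r(i)}$, with $r(\star)=\infty$.

For a set $A$ of suboptimal arms, let $H(A)=\sum_{i\in A}\Delta_i^{-2}$, and let $H_r(A)$ be the part of this sum with $r(i)=r$. Define
$$G(A)=\sum_r H_r(A)\ln\frac{eH(A)}{H_r(A)}=\min_q\sum_{i\in A}\Delta_i^{-2}\ln\frac{e}{q(r(i))}.\tag{1}$$
Here and later, $q$ ranges over nonnegative sequences of sum at most one. The equality is Gibbs' inequality.

We write $G_k=G(A)$ when $A$ consists of the arms outside the best $k$, so $G=G_1$. By (1), $G(A)$ is monotone in $A$. Taking $q(r)=2^{r-r_{\max}-1}$ for $r\le r_{\max}=\max_{i\ne\star}r(i)$ gives $G=O(n/\Delta^2)$. Also $L\le3H\le 3G$.

All hidden constants are absolute, and $\log\log n$ means $\log\log(4n)$. Standard facts are collected in Appendix A.

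### 2.2 The Streaming Multi-armed Bandits Model

The arms arrive in the same order in every pass. The order is either adversarial or uniformly random. The algorithm knows $n$, identifies arms only by their positions, and outputs a position.

With memory $m$, it may pull the arriving arm and up to $m$ stored arms. An arm that is not stored is unavailable until it arrives again. As in [AW24] and the main model of [KW25], statistics are stored for free. Every run counts as at least one pass.

## 3 Technical Lemmas for the Lower Bound

In Sections 3 and 4, rewards are Bernoulli or unit-variance Gaussian, and the order is random. Fix an instance $I$ with means in $[1/4,1/2]$ and gap $\Delta$. Fix also an integer $k$ with $10^6\ell\le k<n$, and assume $\Delta_{[k]}\le1/8$.

Let ALG be $C$-competitive on all $n$-armed instances with gap at least $\Delta$. In the known-gap setting, ALG is given $\Delta$ and need only be competitive when the gap equals $\Delta$.

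### 3.1 Truncated Complexity and Deadlines

Call an integer $R\ge3$ *admissible* if $2^{-R}\ge\Delta_{[k]}$. For such $R$, put
$$r_i=\min\{r(i),R\},\qquad A_r=\{i:r_i=r\},\qquad \Gamma(R)=\min_q\sum_{i=1}^n4^{r_i}\ln\frac e{q(r_i)}.$$
A class $A_r$ is *large* if $|A_r|\ge k$. The class $A_R$ is large, so $\Gamma(R)\ge k4^R$.

**Lemma 3.1.** We have $\Gamma(3)=O(n)$ and $\Gamma(R+1)\le8\Gamma(R)$. The largest admissible $R$ satisfies $G_k\le4\Gamma(R)$.

*Proof.* For the first claim, take $q$ uniform on $\{0,1,2,3\}$. For the second, split $q(R)$ equally between $R$ and $R+1$. Each term then grows by a factor of at most $4(1+\ln2)<8$. At the largest admissible $R$, every arm outside the best $k$ has $r_i=r(i)$ and $\Delta_i^{-2}\le4^{r_i+1}$, so (1) gives the last claim. ∎

Let $\varepsilon=2^{-R}$. Put $\gamma=\varepsilon$ if the gap is unknown, and $\gamma=\Delta\le\varepsilon$ if it is known. For distinct arms $i,j$, obtain $I_{ij}$ from $I$ by raising $\mu_i$ to $\mu_\star+\varepsilon+\gamma$ and $\mu_j$ to $\mu_\star+\varepsilon$. This instance has best arm $i$, gap $\gamma$, and means in $[1/4,3/4]$.

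**Lemma 3.2.** If $\Gamma(R)\ge L$, then $T(I_{ij})=O(\Gamma(R))$.

*Proof.* In $I_{ij}$, each arm $h\notin\{i,j\}$ has a gap in $(2^{-r_h-1},3\cdot2^{-r_h}]$. Its scale is therefore $r_h-2$, $r_h-1$ or $r_h$.

Let $q$ attain $\Gamma(R)$. In (1), use the sequence $(q(r)+q(r+1)+q(r+2))/6$, with an additional mass $1/2$ on the scale of $\gamma$. This gives $G(I_{ij})=O(\Gamma(R)+\gamma^{-2})$.

If the gap is known, $\gamma^{-2}\le L\le\Gamma(R)$. If it is unknown, $\gamma^{-2}\ln\ln(e^e/\gamma)\le\ell4^R\le\Gamma(R)$. ∎

So for each admissible $R$ with $\Gamma(R)\ge L$, we can fix an integer *deadline* $\tau(R)$ with the following properties. It satisfies $\Gamma(R)\le\tau(R)=O(C\,\Gamma(R))$, and on every $I_{ij}$, ALG outputs $i$ within $\tau(R)$ pulls with probability at least $0.99$.

### 3.2 The Work Required Before a Deadline

Fix such an $R$, and let $N_i$ count the pulls of arm $i$ among the first $\tau(R)$ pulls. Probabilities refer to $I$ unless stated otherwise. Put $\beta=10^{-6}$.

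**Lemma 3.3.** If $i$ is uniform in a large class $A_r$, then $\Pr(N_i\le\beta4^r)\le1/6$.

*Proof.* For distinct $i,j\in A_r$, consider the event that $N_i,N_j\le\beta4^r$ and $i$ is not output by the deadline. Under $I_{ij}$ it has probability at most $0.01$. Each of the two means moves by at most $3\cdot2^{-r}$, so the divergence in Fact A.2 is at most $108\beta$. Under $I$, the event thus has probability at most $0.01+\sqrt{54\beta}\le0.02$.

Let $X$ be the fraction of arms in $A_r$ with $N_i\le\beta4^r$. Two independent uniform arms of $A_r$ coincide with probability at most $1/k$, and the first is output with probability at most $1/k$. Hence $\mathbb EX^2\le0.02+2/k\le1/36$, and $\mathbb EX\le1/6$. ∎

For a large class $A_r$ and a uniform $i\in A_r$, let $u_r$ be the least integer with $\Pr(N_i\le u_r)\ge3/4$. Then
$$\Pr(N_i\ge u_r)\ge1/4,\qquad u_r>\beta4^r.\tag{2}$$
Define the *required work* as $V(R)=\sum_{r\text{ large}}|A_r|u_r$.

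**Lemma 3.4.** There is an absolute constant $K_0\ge1$ such that $V(R)\ge\Gamma(R)/K_0$.

*Proof.* Write $\lambda_r=u_r/4^r$. We first show that, for every integer $\Lambda\ge1$, at most $e^{99\Lambda}$ large classes have $\lambda_r\le\Lambda$.

Let $r_0$ be the smallest index of such a class, and let $r>r_0$ be another. Choose $i\in A_r$ and $z\in A_{r_0}$ uniformly. By Lemma 3.3, the event
$$E=\{\beta4^r<N_i\le\Lambda4^r,\ \ N_z\le\Lambda4^{r_0}\}$$
has probability at least $1-\frac16-\frac14-\frac14=\frac13$.

Now give arm $i$ the mean $\mu_\star+\varepsilon$, and give arm $z$ the old mean of $i$. Run ALG with its inputs unchanged; we use no guarantee on this instance. The two changes are at most $2\cdot2^{-r}$ and $2^{-r_0}$. The divergence in Fact A.2 is at most $30\Lambda$, so $E$ now has probability at least $e^{-93\Lambda}$.

The new multiset of means is that of $I$ with $\mu_z$ replaced by $\mu_\star+\varepsilon$, and $i$ is its unique best arm. Since the order is random, the new law of $N_i$ does not depend on $r$. Each integer lies in at most $1+\log_4(\Lambda/\beta)$ of the intervals $(\beta4^r,\Lambda4^r]$. The number of classes is therefore at most
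$$1+(1+\log_4(\Lambda/\beta))e^{93\Lambda}\le e^{99\Lambda}.$$

It follows that $\sum_{r\text{ large}}e^{-100\lceil\lambda_r\rceil}\le1$. Take $q(r)=\frac12e^{-100\lceil\lambda_r\rceil}$ on large classes, and $q(r)=2^{r-R-1}$ on the other $r<R$. Then
$$\Gamma(R)=O\Big(\sum_{r\text{ large}}|A_r|4^r\lceil\lambda_r\rceil+\sum_{r<R}k4^r(R-r+1)\Big).$$
The second sum is $O(k4^R)=O(|A_R|4^R)$. Since $\lambda_r>\beta$, both sums are $O(V(R))$. ∎

## 4 Lower Bound: The Passes Needed on Each Instance

**Theorem 1 (Formalization of Result 1).** There is an absolute constant $K$ such that the following holds in both settings. Let $I$ be any Bernoulli or unit-variance Gaussian instance with means in $[1/4,1/2]$ and gap $\Delta$. Let $C\ge2$, and let $k\ge K\ell$ be an integer.

Suppose ALG has memory at most $k/K$ and is $C$-competitive, in random order, on all $n$-armed instances of the same reward family with gap at least $\Delta$ (exactly $\Delta$, if the gap is known). Then on $I$ in random order, ALG makes $\Omega(P(k,C))$ passes with probability at least $1/20$.

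An algorithm that is competitive in every order is competitive in random order, so the bound also holds against adversarial order.

We take $K\ge10^6$. If $k\ge n$ or $\Delta_{[k]}>1/8$, then $G_k=O(n)$ and the theorem is trivial. We may therefore use Section 3. The main step converts required work into movement along the stream.

**Lemma 4.1.** Let $R$ be admissible with $\Gamma(R)\ge L$, and let $1\le\tau'\le V(R)/100$ be an integer. With probability at least $1/10$, at least $n/400$ arrivals occur between pull $\tau'$ and pull $\tau(R)$, or the end of the run if that is earlier.

*Proof.* Write $V=V(R)$. Give each arm of a large class $A_r$ the weight $v_i=u_r$, and give the other arms weight zero. Then $\sum_iv_i=V$ and $v_i\le V/k$.

Let $Z=\sum_iv_i\mathbf 1\{N_i\ge v_i\}$. By (2), $\mathbb EZ\ge V/4$. Since $Z\le V$, we get $\Pr(Z\ge V/8)\ge1/7$.

Cut the stream into $200$ consecutive blocks whose sizes differ by at most one. The weight of a block is a sum sampled without replacement. Its mean is at most $V/100$, and its variance is at most $\sum_iv_i^2/100\le V^2/(100k)$. By Chebyshev's inequality and a union bound, all blocks have weight at most $V/50$, except with probability $20000/k\le0.02$.

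Suppose all blocks are this light and fewer than $n/400$ arrivals occur in the period. The contributions to $Z$ are bounded as follows.

- Arms not pulled in the period contribute at most $\tau'\le V/100$.
- Arms stored at pull $\tau'$ contribute at most $(k/K)(V/k)\le V/100$.
- All remaining arms lie in two cyclically adjacent blocks, and contribute at most $4V/100$.

Hence $Z<V/8$. The desired event therefore has probability at least $1/7-0.02>1/10$. ∎

*Proof of Theorem 1.* If no admissible $R$ has $\Gamma(R)\ge L$, then $G_k\le4L$ by Lemma 3.1 and we are done. Otherwise let $R_0$ be the first such $R$. By the same lemma, $\Gamma(R_0)=O(L)$.

Given $R_j$, let $R_{j+1}$ be the first admissible $R>R_j$ with $\Gamma(R)\ge100K_0\tau(R_j)$. Let $R_h$ be the last term of this sequence. Lemma 3.1 gives $\Gamma(R_{j+1})=O(C\,\Gamma(R_j))$ and $G_k=O(C\,\Gamma(R_h))$. Hence $h+1=\Omega(P(k,C))$.

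By Lemmas 3.4 and 4.1, each of the $h$ disjoint periods between consecutive deadlines contains at least $n/400$ arrivals with probability at least $1/10$. The number of such periods is at most $h$ and has mean at least $h/10$. It is therefore at least $h/20$ with probability at least $1/20$. In that case ALG makes at least $\max\{1,h/8000\}$ passes. ∎

**Corollary 4.2.** Let $\Delta\le1/8$, $n\ge3K\ell$ and $C\ge2$. Suppose an algorithm with memory $n/(3K)$ is not given the gap. Suppose that on every instance, with probability at least $0.99$, it finds the best arm within $Cn/(\text{gap})^2$ pulls. Then on some instance with gap $\Delta$, it makes $\Omega(\log(1/\Delta)/\log C)$ passes with probability at least $1/20$, even in random order.

*Proof.* Take one mean $1/2$, all other means $1/2-\Delta$, and $k=\lfloor n/2\rfloor$. Then $G_k\ge n/(2\Delta^2)$ and $\Gamma(R)=n4^R$. Competitiveness was used only to obtain the deadlines. Since $I_{ij}$ has gap $2^{-R}$, the present assumption gives them directly. ∎

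## 5 Upper Bound: Instance-optimal Streaming Algorithms

**Theorem 2 (Formalization of Result 2).** There is an absolute constant $K$ such that the following holds in both settings. For every integer $k\ge1$ and every $C\ge K$, there is an algorithm with memory $Kk$ for each of the two order models. On every instance with $K\ell\le k$, with probability at least $0.99$, it outputs the best arm within $CT$ pulls and makes

- $O(P(k,C))$ passes in random order;
- $O(P(k,C)+\log\log n)$ passes in adversarial order.

**Theorem 3 (Formalization of Result 3).** In both settings and for every $\delta\in(0,0.1]$, there is an algorithm that holds only the arriving arm and has the following guarantees on every instance and order. It outputs the best arm with probability at least $1-\delta$. Its expected number of pulls is $O(T+H\ln(1/\delta))$, and its expected number of passes is $O(\log(2+G/L)+\log\log n)$.

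We build two subroutines and then prove Theorem 3, which is used in the proof of Theorem 2.

### 5.1 A Potential Function

Fix a *budget* $B=4^S\ge n$. Level $s\ge0$ has accuracy $\epsilon_s=2^{s-S}$, so $\epsilon_s^{-2}=B4^{-s}$.

Let $\psi(x)=x\ln(e+1/x)$, with $\psi(0)=0$. This function is increasing, concave and subadditive. For $c\ge1$ and $0<\rho\le1$,
$$x\le\psi(x),\qquad\psi(cx)\le c\,\psi(x),\qquad\psi(\rho x)\le\rho\ln(e/\rho)\,\psi(x)\le2\sqrt\rho\,\psi(x).\tag{3}$$
Also $\psi(1)<3/2$ and $\sum_{j\ge1}\psi(4^{-j})<1$.

For a threshold $\theta$, define
$$n_s(\theta)=|\{i:\mu_i\ge\theta-\epsilon_s\}|,\qquad\Psi_a(\theta)=\sum_{s\ge a}\psi\big(4^{-s}n_s(\theta)\big).$$
Roughly, $B\Psi_a(\theta)$ is the cost of comparing every arm with $\theta$ down to accuracy $\epsilon_a$. Finally, let $\pi_s(d)=1$ for $d\le8\epsilon_s$, and $\pi_s(d)=(8\epsilon_s/d)^4$ otherwise.

**Lemma 5.1.** With $K_1=2^{18}$, the following hold.

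(a) $\sum_{s\ge a}\psi\big(4^{-s}\sum_i\pi_s(\theta-\mu_i)\big)\le K_1\Psi_a(\theta)$.

(b) $\Psi_a(\theta)\le4^j\Psi_{a+j}(\theta)$ for $j\ge0$, and $\Psi_a(\theta-3\epsilon_a)\le16\Psi_a(\theta)$.

(c) If $G(A)\le B$, then $\sum_{s\ge0}\psi\big(4^{-s}|\{i\in A:\Delta_i\le\epsilon_s\}|\big)\le16\sqrt{G(A)/B}$.

(d) $\sum_{s\ge0}4^{-s}\pi_s(d)=O(1/(Bd^2))$ for $d>0$.

*Proof.* (a) We have $\pi_s(d)\le2^{16}\sum_{j\ge0}16^{-j}\mathbf 1\{d\le\epsilon_{s+j}\}$. By (3), the term of level $s$ is at most $2^{17}\sum_j2^{-j}\psi(4^{-s-j}n_{s+j}(\theta))$. Sum over $s$.

(b) Use (3), together with $n_s(\theta)\le n_{s+j}(\theta)$ and, for $s\ge a$, $n_s(\theta-3\epsilon_a)\le n_{s+2}(\theta)$.

(c) Scale $r$ is counted at the levels with $\epsilon_s=2^{j-r}$ and $j\ge0$. There it adds at most $4^{-j}H_r(A)/B$ to the argument of $\psi$. By subadditivity and (3), the sum is at most
$$4\sum_r\psi(H_r(A)/B)\le4\big(G(A)/B+\psi(H(A)/B)\big)\le16\sqrt{G(A)/B}.$$

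(d) The terms decay geometrically on both sides of $\epsilon_s=d/8$. ∎

Fix a large absolute integer $\alpha$ such that
$$\sum_{s\ge\alpha}\psi(s2^{-s})\le\frac1{8K_1}.\tag{4}$$
Lemma 5.3 imposes one more absolute lower bound on $\alpha$.

Put $a(k)=\alpha+\lceil\log_4k\rceil$, and call $B$ *$k$-sufficient* if $B\ge(128K_1)^2G_k$. Apply (4) to the best $k$ arms and Lemma 5.1(c) to the rest. For a $k$-sufficient budget, this gives
$$\Psi_{a(k)}(\mu_\star)\le\frac1{4K_1}.\tag{5}$$

### 5.2 A One-pass Sieve

> **Algorithm 1: Sieve$(\theta,a,\rho,Q,\eta,\zeta)$.**
>
> Here $0\le a\le S$, $\eta\in(0,1/2]$ and $\rho,\zeta\in(0,1]$. Put $M=5(Q/B+1)/\eta$.
>
> Select each arriving arm $i$ independently with probability $\rho$. A selected arm *enters* the levels $s=S,S-1,\dots,a$ in turn. At level $s$:
>
> 1. Let $N_s$ and $N_{s+1}$ count the *earlier* arms that entered these two levels, with $N_{S+1}=0$. Put $w=N_s+1$ if $N_{s+1}>0$, and $w=N_s+\zeta$ otherwise.
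> 2. Request $\lceil2\epsilon_s^{-2}\ln(M(e+4^s/w))\rceil$ fresh pulls. If the total requested now exceeds $Q$, stop the sieve and report *overflow*.
> 3. Make these pulls, and let $\hat\mu_{i,s}$ be their average. If $\hat\mu_{i,s}\le\theta-2\epsilon_s$, *reject* $i$ and go to the next arm.

The *load* at any time is $\sum_s4^{-s}N_s$. Before an overflow, it is at most $Q/B$. An arm is *underestimated* if $\hat\mu_{i,s}\le\mu_i-\epsilon_s$ at some level.

After the pass, $N_s$ denotes the final count and $\mathrm{Req}$ the total number of requested pulls. Both include an overflowing entry. For $\theta'\ge\theta$, let $N_s(\theta')$ count the arms that entered level $s$ and had $\hat\mu_{i,s'}>\theta'-2\epsilon_{s'}$ for all $s'>s$. Thus $N_s(\theta)=N_s$.

Let $Y_S=1$. For $s<S$, let $Y_s$ indicate that the first arm to enter level $s+1$ also entered level $s$.

**Lemma 5.2.** Let $\theta\le\theta'\le1$ be fixed before the pass, and let $a\le s\le S$.

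(a) Given the past, a selected arm is underestimated with probability at most $\eta\min\{1,\text{load}+\zeta\}$, where the load is taken at its arrival.

(b) Given the past, arm $i$ is counted in $N_s(\theta')$ with probability at most $\rho\,\pi_s(\theta'-\mu_i)$. Given that it enters level $s+1$, it enters level $s$ with probability at most $\pi_s(\theta-\mu_i)$.

(c) For $y>0$, the probability that there is no overflow and $N_s(\theta')<\rho\,n_s(\theta')/4-y$ is at most $e^{-y}$.

(d) We have
$$2B\sum_s\psi(4^{-s}N_s)\le\mathrm{Req}\le3B\sum_s\Big[\psi(4^{-s}N_s)+4^{-s}N_s\ln(2eM)+4^{-s}Y_s\ln\tfrac1\zeta\Big].$$

(e) If $\zeta=1$, then $\mathbb E\,\mathrm{Req}=O\big(B\sqrt\rho\,\Psi_a(\theta)\ln M\big)$.

*Proof.* (a) By Fact A.1, the probability of underestimation at level $s$ is at most $w4^{-s}/M$. Since $w\le N_s+N_{s+1}+\zeta$, these bounds sum to at most $5(\text{load}+\zeta)/M$.

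(b) Let $d=\theta'-\mu_i$. There is nothing to prove if $d\le8\epsilon_s$, which includes the case $s=S$. Otherwise the estimate at level $s+1$ must exceed $\mu_i$ by at least $d/2$. This has conditional probability at most $\exp(-d^2/(16\epsilon_s^2))\le\pi_s(d)$.

(c) Suppose an arm counted in $n_s(\theta')$ is selected and not underestimated. Then it is counted in $N_s(\theta')$, unless the sieve overflows. So the event "this arm is counted, or the sieve has overflowed by the end of its turn" has conditional probability at least $\rho/2$. Apply Fact A.1.

(d) The $j$-th arm to enter level $s$ has $w\le j\le N_s$, which gives the lower bound. It also has $w\ge j/2$, except possibly when $j=1$ and $Y_s=1$, in which case $w=\zeta$. For the upper bound, use
$$\sum_{j=1}^{N}\ln(e+4^s/j)\le N\ln(e+4^s/N)+\sum_{j=1}^N\ln(N/j)\le N\ln(e+4^s/N)+N.$$
Rounding up costs a factor of at most $3/2$.

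(e) Combine (d), Jensen's inequality, (b), (3) and Lemma 5.1(a). ∎

A *full sieve* has $\rho=\zeta=1$ and $\eta=10^{-4}$. By (e) and Markov's inequality, there is an absolute constant $K_2$ with the following property: if $\Psi_a(\theta)\le8$, a full sieve with cap $Q=K_2B$ overflows with probability at most $10^{-4}$. Any sieve pulls at most $4^aQ/B$ arms at level $a$.

### 5.3 Finding a Threshold

> **Algorithm 2: Locate$(B,k,g)$.**
>
> Here $g\ge4$ is a power of $4$. Put $b=8\log_2(2g)$, $a_0=a(k)$ and $a_{d+1}=\lfloor9a_d/8\rfloor+b$. Let $J$ be the least $d$ with $4^{a_d}\ge n$.
>
> Start with $\theta=0$. For $d=J-1,\dots,0$, with $a=a_d$ and $\rho=2^{-a}$:
>
> 1. Run Sieve$(\theta,a,\rho,8^b2^{-a/8}B,\frac12,1)$.
> 2. Define $\hat\Psi(\theta')=\sum_{s=a}^S\psi\big(N_s(\theta')/(\rho4^s)\big)$. Replace $\theta$ by the least $\theta'\in[\theta,1]$ with $\hat\Psi(\theta')\le1$. If there is none, or the sieve overflowed, keep $\theta$.
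>
> Return $\theta$.

The least $\theta'$ is well defined because $\hat\Psi$ is a nonincreasing, right-continuous step function. Note that $J=O(\log\log n)$, and that $J$ does not depend on $B$.

In adversarial order, each step takes one pass. In random order, all steps share one pass: a step selects the next $\mathrm{Bin}(n',\rho)$ arms, where $n'$ is the number of arms not yet used. Given the past, this has the same law as ordering the unused arms at random and selecting each independently with probability $\rho$.

**Lemma 5.3.** Step $d$ makes at most $(2g)^{24-d}B$ pulls. If $B$ is $k$-sufficient, then in either order model, with probability at least $1-10^{-4}$, the output satisfies $\theta\le\mu_\star$ and $\Psi_{a(k)}(\theta)\le8$.

*Proof.* The first claim follows from $a_d\ge bd$.

For the second, we maintain that $\theta\le\mu_\star$ and $\Psi_{a_{d+1}}(\theta)\le8$ before step $d$. This holds initially because $4^{a_J}\ge n$. Consider a step before which it holds, and write $a=a_d$. For all $s\ge a$ we have $\rho4^s\ge2^s$.

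*Overflow is unlikely.* Lemma 5.1(b) gives $\Psi_a(\theta)\le8\cdot4^{a/8+b}$. Since $\ln M=O(b)$, Lemma 5.2(e) gives $\mathbb E\,\mathrm{Req}=O(b4^b2^{-a/4}B)$. The overflow probability is thus $O(2^{-a/8})$.

*The new threshold is at most $\mu_\star$.* By Lemma 5.2(b) and Fact A.1, except with probability $\sum_{s\ge a}e^{-s}$, all levels satisfy
$$N_s(\mu_\star)\le2\rho\sum_i\pi_s(\Delta_i)+s.$$
Lemma 5.1(a), (4) and (5) then give $\hat\Psi(\mu_\star)\le2K_1\Psi_a(\mu_\star)+1/(8K_1)\le1$.

*The new threshold has potential at most $8$.* On $[0,\mu_\star]$, $\Psi_a$ is a nonincreasing, left-continuous step function. Let $\theta^\circ$ be the largest point of this interval with $\Psi_a(\theta^\circ)>8$; it is deterministic. If there is no such point, or $\theta^\circ<\theta$, we are done.

Otherwise we claim that, except with probability $2\sum_{s\ge a}e^{-s}$, either the sieve overflows or
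$$N_s(\theta^\circ)\ge\rho\,n_s(\theta^\circ)/6-2s\qquad(a\le s\le S).\tag{6}$$
In adversarial order this follows from Lemma 5.2(c).

In random order, the earlier steps used each arm independently with probability at most $2^{1-\alpha}\le1/8$. By Fact A.1, except with probability $e^{-s}$, they used at most $n_s(\theta^\circ)/4+s$ of the arms counted in $n_s(\theta^\circ)$. Applying Lemma 5.2(c) to the unused arms gives (6). The upper bounds in the previous two paragraphs remain valid when arms are removed.

Now use (6) and (4). The levels above $S$ contribute less than $1$, so
$$8<\Psi_a(\theta^\circ)\le6\hat\Psi(\theta^\circ)+2.$$
Thus $\hat\Psi(\theta^\circ)>1$, and the new threshold exceeds $\theta^\circ$.

The $a_d$ are distinct integers and at least $\alpha$. The total failure probability is therefore $O(2^{-\alpha/8})$, which is at most $10^{-4}$ for large $\alpha$. ∎

**Overlapping the stages.** Both algorithms consist of stages $t=1,2,\dots$ with budgets $B_t=g^tB_0$. Each stage uses its own pulls and coins. It runs Locate, followed by at most three further passes that cost $O(B_t)$ pulls. In adversarial order, stage $t$ starts in pass $t$, and each arriving arm is offered to all active stages.

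**Lemma 5.4.** Stage $t$ ends by pass $t+J+2$. By then, all stages together have made at most $g^{O(1)}B_t$ pulls.

*Proof.* Stage $t'$ performs step $d$ in pass $t'+J-1-d$. By pass $t+J+2$, it has done so only if $t'\le t+d+3$. By Lemma 5.3, these steps cost at most
$$\sum_{d\ge0}(2g)^{24-d}\cdot2g^{d+3}B_t=g^{O(1)}B_t.$$
Only stages $t'\le t+2$ have gone beyond Locate, and their further passes cost $O(g^2B_t)$. ∎

### 5.4 The Algorithm with a Single-arm Memory

Let $g=4$, and let $B_0$ be the least power of $4$ that is at least $4^\alpha L\ln(1/\delta)$. Put $\omega_t=\sqrt{2\ln(20t^2/\delta)/B_t}$ and $\eta=(\delta/K_3)^2$, for a large absolute constant $K_3$.

> **Algorithm 3: Stage $t$, with $B=B_t$.**
>
> 1. Compute $\theta=$ Locate$(B,1,4)$.
> 2. Run a full sieve with threshold $\theta$, last level $\alpha$ and cap $K_2B$. Let $c$ be the arm with the largest estimate at level $\alpha$. If there is none, or the sieve overflows, abandon the stage.
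> 3. In the next pass, pull $c$ exactly $B$ times. Let $\hat\mu$ be the average, and put $\theta_c=\hat\mu-2\omega_t$.
> 4. Run Sieve$(\theta_c,0,1,B,\eta,t^{-4})$ on the arms other than $c$. If it rejects all of them without overflow, output $c$ and stop all stages.

Only the arriving arm is ever pulled. Every stage uses the same $\eta$, so correctness needs more than a direct union bound over stages.

**Lemma 5.5.** The algorithm outputs a suboptimal arm with probability at most $\delta$.

*Proof.* Call Line 3 *accurate* if $|\hat\mu-\mu_c|\le\omega_t$. It is inaccurate with probability at most $\delta/(10t^2)$, and these bounds sum to less than $\delta/2$. Accuracy implies
$$\mu_c-3\omega_t\le\theta_c\le\mu_c-\omega_t.$$
For $c\ne\star$, let $p(c,t)$ be the supremum, over such $\theta_c$, of the probability that Line 4 outputs $c$. It suffices to show $\sum_{c\ne\star}\sum_tp(c,t)\le\delta/2$.

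Put $D_i=\mu_c-\mu_i$, and call $i\ne c$ *protected* if $D_i\le\omega_t$. Let $\kappa$ be the number of protected arms. Every arm ranked above $c$ is protected. Hence $\kappa\ge1$, and a given value of $\kappa$ occurs for at most $\kappa$ choices of $c$.

A protected arm has mean at least $\theta_c$, so it is rejected only if it is underestimated. Lemma 5.2(a) gives
$$p(c,t)\le\eta^\kappa.\tag{7}$$

Fix $c$ and $\kappa$, and consider the stages with this value of $\kappa$. They all have the same set $U$ of unprotected arms. Since $\omega_{t+1}\le\omega_t/\sqrt2$, at most six of them have $\min_{i\in U}D_i\in(\omega_t,6\omega_t]$. For these stages we use (7).

In the remaining stages, $\theta_c-\mu_i\ge D_i/2$ for all $i\in U$. Put $x_t=B_t^{-1}\sum_{i\in U}D_i^{-2}$. We prove two more bounds for these stages.

*A bound for small $x_t$.* Only unprotected arms precede the first protected arm in the sieve. By Lemmas 5.2(b) and 5.1(d), the expected load at its arrival is $O(x_t)$. This arm must be underestimated, so Lemma 5.2(a) gives
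$$p(c,t)=O(x_t+t^{-4}).\tag{8}$$

*A bound for large $x_t$.* For $i\in U$, let $s_i$ be the least level with $\epsilon_{s_i}\ge D_i$. Since $\epsilon_0<\omega_t<D_i\le1$, we have $s_i\le S$ and $v_i:=4^{-s_i}\ge1/(4B_tD_i^2)$.

Let $X_i$ indicate that $i$ enters level $s_i$, or that the sieve has overflowed by the end of its turn. Then $X_i=1$ unless $i$ is underestimated, so its conditional mean is at least $1/2$. Without overflow, the load is at most $1$, and so $\sum_iv_iX_i\le1$. Fact A.1 gives
$$p(c,t)\le e\cdot\mathbb E\,e^{-\sum_iv_iX_i}\le e^{1-x_t/16}.\tag{9}$$

Take the geometric mean of (7) with the smaller of (8) and (9):
$$p(c,t)=O(\eta^{\kappa/2})\big(t^{-2}+\min\{\sqrt{x_t},\,e^{-x_t/32}\}\big).$$
Since $x_t$ is proportional to $4^{-t}$, the sum over these stages is $O(\eta^{\kappa/2})$. Summing over $c$ and $\kappa$ gives $\sum_{\kappa\ge1}O(\kappa\eta^{\kappa/2})=O(\sqrt\eta)$. This is at most $\delta/2$ for large $K_3$. ∎

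**Lemma 5.6.** There is an absolute constant $K'$ such that stage $t$, if run to its end, outputs $\star$ with probability at least $0.9$ whenever
$$B_t\ge K'\big(G+H\ln(1/\delta)+\Delta^{-2}\ln(t+1)\big).\tag{10}$$

*Proof.* For large $K'$, the budget is $1$-sufficient. Except with probability $3\cdot10^{-4}$, Locate succeeds, Line 2 does not overflow, and $\star$ is not underestimated there. Then $\star$ reaches level $\alpha$, with an estimate above $\mu_\star-\epsilon_\alpha$.

At most $K_24^\alpha$ arms are pulled at that level. A suboptimal one has an estimate above $\mu_\star-\epsilon_\alpha$ with conditional probability at most $\exp(-(\Delta/\epsilon_\alpha-1)^2)$. Since $\Delta/\epsilon_\alpha\ge2^{-\alpha}\sqrt{K'}$, we get $c=\star$ with probability at least $0.99$.

Line 3 is accurate with probability at least $0.99$, and (10) gives $6\omega_t\le\Delta$. In that case $\theta_c-\mu_i\ge\Delta_i/2$ for all $i\ne\star$. We bound the three terms of Lemma 5.2(d) for Line 4.

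- An arm $i\ne\star$ counted in $n_s(\theta_c)$ has $\Delta_i\le\epsilon_{s+1}$. By Jensen's inequality and Lemmas 5.2(b) and 5.1(a,c), $\mathbb E\sum_s\psi(4^{-s}N_s)=O(\sqrt{G/B})$.
- By Lemmas 5.2(b) and 5.1(d), $\mathbb E\sum_s4^{-s}N_s=O(H/B)$.
- Lemma 5.2(b) gives $\mathbb EY_s\le\pi_s(\Delta/2)$, so $\mathbb E\sum_s4^{-s}Y_s=O(1/(B\Delta^2))$.

Here $\ln M=O(\ln(1/\delta))$ and $\ln(1/\zeta)=4\ln t$. By Markov's inequality and (10), the overflow probability is $O(K'^{-1/2})$.

Without overflow, an arm that is not rejected enters level $0$. By the second bound, $\mathbb EN_0=O(1/K')$. Taking $K'$ large completes the proof. ∎

**Finalizing the proof of Theorem 3.** Let $t^*$ be the first stage that satisfies (10). All later stages satisfy it too, since the left side quadruples and the right side at most doubles.

For a fixed order, the stages are independent. The algorithm therefore continues past the end of stage $t^*+j$ with probability at most $10^{-j-1}$. In particular, it stops almost surely, and Lemma 5.5 gives correctness. By Lemma 5.4, its expected number of pulls is $O(B_{t^*})$, and its expected number of passes is $t^*+J+O(1)$.

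By minimality of $t^*$,
$$B_{t^*}=O\big(G+(H+L)\ln(1/\delta)+\Delta^{-2}\ln(t^*+1)\big).\tag{11}$$
Dividing by $B_0$ gives $4^{t^*}=O(1+(G/L)\ln(t^*+1))$. Hence $t^*=O(\log(2+G/L))$, which is the pass bound.

Since $G=O(n/\Delta^2)$, we also get $\ln(t^*+1)=O(\ell)$. Together with $L\le3H$, this gives the sample bound for an unknown gap.

If $L\ge\Delta^{-2}$, then $B_{t^*}\ge4^{t^*}\Delta^{-2}$. So either $t^*=O(1)$, or the last term of (11) can be absorbed into its left side. In both cases that term can be dropped, which gives the bound for a known gap. ∎

**Remark 5.7.** The proof works with any parameter $L\ge n$. It gives $O(G+(H+L)\ln(1/\delta)+\ell\Delta^{-2})$ expected pulls, and the last term is absent if $L\ge\Delta^{-2}$.

### 5.5 The Algorithm with a Larger Memory

If $k\ge n$, store all arms in one pass and simulate Algorithm 3 in memory with $\delta=10^{-3}$. Theorem 2 then follows from Markov's inequality. So assume $k<n$.

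Put $a=a(k)$, and let $B_0$ be the least power of $4$ that is at least $4^{\alpha+1}L$. Then $4^a\le B_0$. We choose $g$ at the end of the proof.

> **Algorithm 4: Stage $t$, with $B=g^tB_0$.**
>
> 1. Compute $\theta=$ Locate$(B,k,g)$.
> 2. Run a full sieve with threshold $\theta$, last level $a$ and cap $K_2B$. Store the arms pulled at level $a$. If there are none, or the sieve overflows, clear the memory and abandon the stage.
> 3. Run median elimination (Fact A.3) on the stored arms, with accuracy $\epsilon_a$ and error $10^{-4}$. Pull its output $B$ times, and clear the memory. *Accept* if the average is at least $\theta-2\epsilon_a$.
>
> **After the first acceptance**, stop all stages. With the accepted $B$ and $\theta$, run a fresh full sieve with threshold $\theta-3\epsilon_a$, last level $a$ and cap $K_5B$. Store the arms pulled at level $a$. Simulate Algorithm 3 on them in memory, with the same $L$ and $\delta=10^{-3}$, and return its output. If at most one arm is stored, return that arm, or an arbitrary position if there is none.

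The absolute constant $K_5$ is fixed below. In adversarial order, the stages overlap as in Lemma 5.4. In random order, they run one after another and take at most two passes each.

Only one sieve stores arms in any pass, so the memory is $O(4^a)=O(k)$. Line 3 costs $O(4^a\epsilon_a^{-2})=O(B)$ pulls.

**Lemma 5.8.** There is an absolute constant $K_4$ with the following property. Call $\theta$ *valid* if $\theta\le\mu_\star+3\epsilon_a$ and $\Psi_a(\theta)\le K_4$. For any budget and order, a stage accepts an invalid threshold with probability at most $3e^{-k}$.

*Proof.* If $\theta>\mu_\star+3\epsilon_a$, acceptance requires an average of $B$ pulls to exceed its mean by $\epsilon_a$. This has probability at most $\exp(-4^a/2)\le e^{-k}$.

Next apply Lemma 5.2(c) to Line 2, with $y=k2^{s-a}$ at level $s$. Except with probability $2e^{-k}$, either the sieve overflows or $n_s(\theta)\le4N_s+4k2^{s-a}$ for all $a\le s\le S$. Without overflow, Lemma 5.2(d) gives $\sum_s\psi(4^{-s}N_s)\le K_2/2$. Therefore
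$$\Psi_a(\theta)\le2K_2+4\sum_{j\ge0}\psi(2^{-j})+1=:K_4.\qquad∎$$

**Finalizing the proof of Theorem 2.** Let $t^*$ be the first stage with a $k$-sufficient budget. Then
$$t^*=O\Big(1+\frac{\log(1+G_k/L)}{\log g}\Big),\qquad B_{t^*}=O\big(g(G_k+L)\big)=O(gT).$$
Since $G_k=O(n/\Delta^2)$, we have $t^*=O(e^\ell)$. As $k\ge K\ell$, Lemma 5.8 shows that no stage up to $t^*$ accepts an invalid threshold, except with probability $3t^*e^{-k}\le10^{-3}$.

Consider stage $t^*$, run to its end. Except with probability $4\cdot10^{-4}+e^{-k}\le10^{-3}$, all of the following hold:

- Locate succeeds;
- the sieve stores $\star$ without overflow;
- median elimination succeeds;
- the final average is at least $\mu_\star-2\epsilon_a\ge\theta-2\epsilon_a$.

The stage then accepts. So with probability at least $0.998$, the first acceptance occurs by stage $t^*$ and its threshold is valid.

For a valid threshold, $\theta-3\epsilon_a\le\mu_\star$, and Lemma 5.1(b) gives $\Psi_a(\theta-3\epsilon_a)\le16K_4$. By Lemma 5.2(a,e), for large $K_5$ the final sieve stores $\star$ except with probability $10^{-3}$.

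The stored arms then form an instance whose $H$ and $G$ are no larger, and whose gap is no smaller, than those of the input. By Remark 5.7 and Markov's inequality, the simulation returns $\star$ within $O(T)$ pulls, except with probability $2\cdot10^{-3}$.

Altogether, with probability at least $0.99$, the algorithm returns $\star$ within $g^{c_0}T$ pulls, for an absolute constant $c_0$. It makes at most $2t^*+1$ passes in random order, and $t^*+J+O(1)$ passes in adversarial order.

For $C\ge K$, choose $g$ as the largest power of $4$ with $g^{c_0}\le C$. Then $\log g=\Omega(\log C)$, and so $t^*=O(P(k,C))$. ∎

## A Standard Technical Tools

**Fact A.1 (Concentration).** The average of $u$ fresh pulls exceeds the mean by at least $x\ge0$ with probability at most $e^{-ux^2/2}$. The same holds for the lower tail.

Let $X_1,X_2,\dots$ be a finite adapted sequence of indicators whose conditional means lie in fixed intervals $[p_i,p_i']$. For $v_i\in[0,1]$ and $y>0$,
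$$\mathbb E\,e^{-\sum v_iX_i}\le e^{-\sum p_iv_i/2},\qquad\Pr\Big(\sum X_i\le\tfrac12\sum p_i-y\Big)\le e^{-y},\qquad\Pr\Big(\sum X_i\ge2\sum p_i'+y\Big)\le e^{-y}.$$
These follow by iterating the conditional bounds $\mathbb E\,e^{-v_iX_i}\le e^{-p_iv_i/2}$ and $\mathbb E\,e^{X_i}\le e^{2p_i'}$, and applying Markov's inequality.

**Fact A.2 (Change of measure; see [KCG16]).** Consider two Bernoulli, or two unit-variance Gaussian, instances with means in $[1/4,3/4]$. Suppose they differ only on arms $i$ and $j$, by at most $d_i$ and $d_j$. Let $E$ be an event determined by the order and by the run up to a fixed number of pulls. Suppose that on $E$, the two arms receive at most $u_i$ and $u_j$ of these pulls. If $p$ and $p'$ are the probabilities of $E$ under the two instances, then
$$\max\Big\{2(p-p')^2,\ p\ln\frac1{p'}-\ln2\Big\}\le\mathrm{kl}(p,p')\le6\big(u_id_i^2+u_jd_j^2\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

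To see this, stop the run just before either count is exceeded. One pull contributes divergence at most $6d^2$ when its mean changes by $d$, and the chain rule and data processing give the upper bound. The lower bounds are Pinsker's inequality and the bound $\ln2$ on binary entropy. By convexity, the statement also holds for randomly chosen $i$ and $j$.

**Fact A.3 (Median elimination [EMM06]).** Given $N$ stored arms and $\epsilon\in(0,1]$, $\eta\in(0,1/2]$, median elimination makes $O(N\epsilon^{-2}\ln(1/\eta))$ pulls. With probability at least $1-\eta$, it returns an arm whose mean is within $\epsilon$ of the largest. Its proof uses only the tail bound in Fact A.1, so it applies to sub-Gaussian rewards.
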